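# Limits to the strong merging of empirical Bayes and hierarchical Bayes posteriors in the Gaussian sequence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousseau and Szabó proved that the maximum marginal likelihood empirical Bayes posterior and the hierarchical posterior contract at the same rate, and left open whether they merge in total variation. We study this question for their three families of priors in the Gaussian sequence model. For sieve priors with a fixed bounded, positive, locally Lipschitz coefficient density, and any log-convex hyper-prior $\tilde\pi$ on the dimension $k$, we determine up to constants the largest expected total variation distance over an $\ell_2$ ball. It tends to zero if $\log(1/\tilde\pi(k))$ is of smaller order than $\sqrt{k\log k/\log\log k}$, and to one if it is of larger order. At the parameter $\theta_{0,j}=j^{-\beta-1/2}$, the hyper-priors $\exp(-ak^\gamma)$, $0<\gamma\le1$, give merging exactly when $\gamma\le2/3$, and geometric or Poisson hyper-priors make the two posteriors asymptotically singular. For the Gaussian priors, with a log-Lipschitz hyper-prior density on the log-scale or on the regularity, every consistent plug-in posterior is asymptotically singular to the hierarchical posterior.

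## 1. Introduction

A nonparametric prior $\Pi(\cdot|\lambda)$ usually involves a hyper-parameter $\lambda$ that has to be learned from the observations $\mathbf x_n$. The hierarchical method gives $\lambda$ a hyper-prior $\tilde\pi$. The empirical Bayes (EB) method plugs in the maximum marginal likelihood estimator (MMLE) $\hat\lambda_n$, and is often used as a substitute for the first. The substitution is harmless for all posterior probabilities only if the two posteriors *merge strongly*, that is, if

$$\Delta_n=\big\|\Pi(\cdot|\mathbf x_n;\hat\lambda_n)-\Pi(\cdot|\mathbf x_n)\big\|_{TV}\to0 .$$

Petrone, Rousseau and Scricciolo [6] established strong merging in regular parametric models and showed that it can fail when the selected prior degenerates. Higher order parametric results are given in [8]. Scott and Berger [10] found discrepancies between the two methods in variable selection and in an exchangeable normal means model. In nonparametric models the comparison has mostly concerned contraction rates, see [4] for the white noise model. Rousseau and Szabó [9] showed in a general framework that both posteriors contract at one oracle rate, under weak conditions on $\tilde\pi$, and pointed out that their analysis leaves strong merging open. Zhang and Gao [12] showed that, for discrete $\lambda$, the EB posterior based on the marginal likelihood *weighted by* $\tilde\pi$ is a variational approximation of the hierarchical posterior, and deduced contraction rates.

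In this paper we determine how far the equivalence in [9] can be strengthened in the Gaussian sequence model. For the sieve prior the answer depends on the tail of the hyper-prior, although the contraction rate does not. We give matching upper and lower bounds on the worst case of $E^n_{\theta_0}\Delta_n$ for every log-convex hyper-prior. The critical tail is

$$\tilde\pi(k)\approx e^{-\psi(k)},\qquad \psi(k)=\sqrt{\frac{k\log k}{\log\log k}} .$$

The geometric and Poisson distributions are far too light. For the two Gaussian families of [9] we show, under a smoothness condition on the hyper-prior, that consistency of a plug-in posterior already rules out merging.

The form of $\psi$ has the following explanation. The log marginal likelihood of the sieve prior is a random walk in $k$, and the hyper-prior subtracts a penalty from it. Between two competing dimensions at distance $k$ the walk fluctuates by about $\sqrt{k\log n}$, which suggests the threshold $\sqrt{k\log k}$. However, a parameter can make $\rho$ widely separated dimensions compete. The winner is then an extreme value, and its margin is smaller by a factor $\sqrt{\log\rho}$. Since $\rho$ can be a power of $\log n$, an iterated logarithm appears.

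To prove that no parameter is worse, we need an inequality for near-maxima of the walk that is uniform in its drift and its length (Lemma 4.2). The gap below the maximum has been computed for walks with i.i.d. symmetric steps [5, 2]. Anti-concentration bounds for general Gaussian vectors [1, 11] allow arbitrary means, but contain an expected maximum that grows with the dimension. Our walk is neither identically distributed nor Gaussian, and we use an induction over scales instead.

The main results are stated in Section 2 and applied in Section 3. Proofs are in Section 4, except for those of three lemmas, which are in the appendix. We do not treat the density estimation models of [9].

### 1.1. Notations and setup

We observe $\mathbf x_n=(X_j)_{j\ge1}$, where

$$X_j=\theta_{0,j}+n^{-1/2}Z_j,\qquad Z_j\overset{iid}{\sim}\mathcal N(0,1),\qquad\theta_0\in\ell_2 .$$

We keep the labels of [9] for the priors.

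- **(T1)** $\lambda=k\in\Lambda_n=\{0,\dots,K_n\}$, with $K_n=\lfloor n/\log n\rfloor$. The coordinates $\theta_1,\dots,\theta_k$ are i.i.d. with density $g$ and the others vanish. Throughout, $g$ is fixed, bounded, positive and locally Lipschitz.
- **(T2)** $\lambda=\tau>0$, with $\alpha>0$ fixed. The coordinates $\theta_j\sim\mathcal N(0,\tau^2j^{-1-2\alpha})$, $j\le n$, are independent and the others vanish.
- **(T3)** The same prior with $\lambda=\alpha>0$ and $\tau$ fixed.

For (T1), a hyper-prior is a positive probability mass function $\tilde\pi$ on $\{0,1,\dots\}$, which is conditioned on $\Lambda_n$. We write

$$h(k)=\log\{\tilde\pi(0)/\tilde\pi(k)\}.$$

The total variation distance is $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. For $\beta>0$, $\mathcal S_\beta$ is the Hilbert space with squared norm $\sum_jj^{2\beta}\theta_j^2$, and $\mathcal S_\beta(L)$ is the set where this sum is at most $L$. The relations $\lesssim$ and $\asymp$ hold for large $n$. Their constants, and the constants $c,C$, may depend on the prior family, on $\tilde\pi$ and on fixed parameters such as $L$ and $\beta$.

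## 2. Distance between the MMLE empirical Bayes posterior and the hierarchical posterior

### 2.1. Sieve priors

We consider the following class of hyper-priors.

- **(H1)** $\tilde\pi$ is log-convex, that is, $h$ is concave.

It contains $\tilde\pi(k)\propto(1+k)^{-a}$ for $a>1$, $\tilde\pi(k)\propto\exp(-ak^\gamma)$ for $a>0$ and $0<\gamma\le1$, and all mixtures of geometric distributions. Since $h(k)\to\infty$, condition (H1) implies that $h$ is increasing, with increments at most $h(1)$.

For the integers $r\ge0$ with $2^r\le K_n$ put $h_r=2^{-r/2}h(2^r)$. Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be these numbers in decreasing order, and define

$$W_n=\max_i\;h_{(i)}\sqrt{\log(1+i)} .$$

**Theorem 2.1.** *Consider the prior (T1) with a hyper-prior satisfying (H1). For every $L>0$,*

$$\sup_{\|\theta_0\|_2\le L}E^n_{\theta_0}\Delta_n\asymp\min\Big\{1,\frac{W_n}{\sqrt{\log n}}\Big\}.$$

*The upper bound holds uniformly over $\|\theta_0\|_\infty\le L$. In particular, the posteriors merge uniformly over the ball if and only if $W_n=o(\sqrt{\log n})$.*

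The proof is given in Section 4.2. No smoothness or self-similarity of $\theta_0$ is required.

### 2.2. Gaussian priors

Because of the truncation at $n$, the priors in each of the families (T2) and (T3) are mutually absolutely continuous. So merging is not excluded for a trivial reason. We use the following condition.

- **(H2)** For (T2), $\log\tau$ has a positive hyper-prior density on $\mathbb R$ whose logarithm is Lipschitz. For (T3), $\alpha$ has such a density on $(0,\infty)$.

Examples are a half-Cauchy distribution for $\tau$ and an exponential distribution for $\alpha$. Let $s_n(\lambda)^2$ be $1/n$ plus the trace of the covariance of $\Pi(\cdot|\mathbf x_n;\lambda)$.

**Theorem 2.2.** *Consider the prior (T2) or (T3) with a hyper-prior satisfying (H2), and let $L>0$. Uniformly over all $\lambda$ and all data with $\sum_{j\le n}X_j^2\le L$,*

$$1-\big\|\Pi(\cdot|\mathbf x_n;\lambda)-\Pi(\cdot|\mathbf x_n)\big\|_{TV}\lesssim s_n(\lambda)\sqrt{\log\{e+1/s_n(\lambda)\}} .\tag{2.1}$$

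*Consequently, let $\theta_0\in\ell_2$ and let $\tilde\lambda_n$ be any estimator such that $\Pi(\|\theta-\theta_0\|_2\le\varepsilon_n|\mathbf x_n;\tilde\lambda_n)\to1$ in probability, where $n^{-1/2}\le\varepsilon_n\to0$. Then the left side of (2.1) at $\tilde\lambda_n$ is $O_P(\varepsilon_n\sqrt{\log(1/\varepsilon_n)})$.*

The proof is given in Section 4.3. Every contraction rate for the MMLE posterior, such as those in Proposition 3.2 of [9], thus gives a rate at which $\Delta_n$ tends to one. We do not claim that this rate is sharp.

## 3. Application to specific hyper-priors and parameters

This section concerns the prior (T1).

### 3.1. Choice of the hyper-prior

**Proposition 3.1.** *Let $\beta,L>0$.*

1. *If (H1) holds and $h(k)/\psi(k)\to0$, then $\sup_{\|\theta_0\|_\infty\le L}E^n_{\theta_0}\Delta_n\to0$.*
2. *Let $\tilde\pi$ be any hyper-prior with $\liminf_kh(k)/\psi(k)>0$. There is $c_0>0$ such that*
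$$\liminf_n\sup_{\theta_0\in\mathcal S_\beta(L)}E^n_{\theta_0}\Delta_n\ge c_0,$$
*and such that $\limsup_nE^n_{\theta_0}\Delta_n\ge c_0$ for every $\theta_0$ in a dense $G_\delta$ subset of $\mathcal S_\beta$.*
3. *If $h(k)/\psi(k)\to\infty$, then part 2 holds with $c_0=1$.*

Beyond the threshold, merging therefore fails at a generic fixed parameter of any given smoothness. Together with Theorem 2.1 this gives the following orders under (H1).

| Order of $h(k)$ | $\sup_{\lVert\theta_0\rVert_2\le L}E^n_{\theta_0}\Delta_n$ |
|---|---|
| $\log k$, or $k^\gamma$ with $0<\gamma<1/2$ | $\asymp(\log n)^{-1/2}$ |
| $\sqrt k(\log k)^\delta$ with $0\le\delta<1/2$ | $\asymp(\log n)^{\delta-1/2}\sqrt{\log\log n}$ |
| $\sqrt{k\log k}$ or larger | $\to1$ |

### 3.2. Polynomially decaying parameters

The least favourable parameters above are lacunary. At the standard example of a parameter of regularity $\beta$ there is a different transition, and the usual hyper-priors still fail.

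**Proposition 3.2.** *Let $\theta_{0,j}=j^{-\beta-1/2}$ with $\beta>0$, and let $a>0$.*

1. *If $\tilde\pi(k)\propto\exp(-ak^\gamma)$ with $0<\gamma\le2/3$, then $E^n_{\theta_0}\Delta_n\lesssim(\log n)^{-1/2}$.*
2. *If $\tilde\pi(k)\propto\exp(-ak^\gamma)$ with $2/3<\gamma\le1$, or if $\tilde\pi$ is Poisson with mean $a$, then $E^n_{\theta_0}\Delta_n\to1$.*

The exponent $2/3$ comes from the maximizer of a random walk with parabolic drift, as in cube root asymptotics [3]. The two propositions are proved in Sections 4.4 and 4.5.

## 4. Proofs

### 4.1. The marginal likelihood of the prior (T1)

Put $Y_j=\sqrt nX_j$ and $\mu_j=\sqrt n\theta_{0,j}$. The marginal likelihood of $k$, divided by that of $k=0$, equals $e^{S_k}$, where

$$S_k=\sum_{j\le k}\xi(Y_j),\qquad\xi(y)=\log\int e^{\sqrt n\theta y-n\theta^2/2}g(\theta)\,d\theta .$$

The MMLE $\hat k$ maximizes $S_k$ over $\Lambda_n$, and the posterior mode $k^*$ maximizes $S_k-h(k)$. Both are almost surely unique. The posteriors given different values of $k$ are mutually singular, so

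$$\Delta_n=1-\tilde\pi(\hat k|\mathbf x_n).\tag{4.1}$$

**Lemma 4.1.** *For fixed $L$, uniformly over $|y|\le(L+1)\sqrt n$,*

$$\xi(y)=\tfrac12y^2-\tfrac12\log n+\log\{\sqrt{2\pi}\,g(y/\sqrt n)\}+O(n^{-1/2}),$$

*$\xi'(y)=y+O(n^{-1/2})$ and $\xi''(y)=1+O(n^{-1/2})$. For all real $y$, $-C\le\xi(y)+\frac12\log n\le\frac12y^2+C$.*

The next lemma is the main tool for the upper bounds.

**Lemma 4.2.** *Let $\sigma\ge2$, and let $Y_1,\dots,Y_K$ be independent normal variables with unit variance and arbitrary means. Let $f_j\in C^2(\mathbb R)$ satisfy*

$$\tfrac12\le f_j''\le2,\qquad-8\sigma^2\le\min f_j\le-\sigma^2 .$$

*Let $\hat k$ maximize $S_k=\sum_{j\le k}f_j(Y_j)$ over $0\le k\le K$. With $\max\emptyset=-\infty$, put*

$$G_m=S_{\hat k}-\max_{|k-\hat k|\ge m}S_k,\qquad G^-_m=S_{\hat k}-\max_{k\le\hat k-m}S_k .$$

*There is an absolute constant $C$ such that, for all integers $m\ge1$ and all $t>0$:*

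*(i) $P(G_m\le t)\le Ct/(\sigma\sqrt m)$.*

*(ii) For every interval of integers $I$ and every integer $\nu\in[1,\sigma]$ with $46\nu t\le\sigma\sqrt m$,*

$$P(\hat k\in I,\;G^-_{2m-1}\le t)\le\frac{C\nu t}{\sigma\sqrt m}\Big\{P\big(\operatorname{dist}(\hat k,I)\le2m-2\big)+e^{-2\nu^2}\Big\}.$$

To apply it when $\|\theta_0\|_\infty\le L$, continue $\xi$ beyond $\pm(L+1)\sqrt n$ as a $C^2$ function with constant second derivative on each side. This changes the walk on $\Lambda_n$ with probability at most $2K_ne^{-n/2}$, which is negligible, and we do it tacitly whenever Lemma 4.2 is used. By Lemma 4.1, the walk $S_k$ then satisfies the assumptions with $\sigma^2=(\log n)/4$. So does $S_k-h(k)$, under (H1) or for a Poisson hyper-prior, because the increments of $h$ on $\Lambda_n$ lie in $[-C,\log n+C]$.

For these hyper-priors, (4.1) gives

$$\big|\Delta_n-\mathbb 1\{\hat k\ne k^*\}\big|\le1-\tilde\pi(k^*|\mathbf x_n)\le\sum_{m=1,2,4,\dots}\min(1,2me^{-G_m}),$$

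where $G_m$ refers to the walk $S_k-h(k)$. By Lemma 4.2(i), the term with index $m$ has expectation

$$\int_0^\infty e^{-u}P(G_m\le u+\log2m)\,du\lesssim\frac{1+\log2m}{\sigma\sqrt m}.$$

Hence, uniformly over $\|\theta_0\|_\infty\le L$,

$$E^n_{\theta_0}\Delta_n=P^n_{\theta_0}(\hat k\ne k^*)+O\big((\log n)^{-1/2}\big).\tag{4.2}$$

The lower bounds rest on the following construction. Call integers $1\le k_1<\dots<k_\rho\le K_n$ *separated* if $k_{i+1}\ge16^\rho k_i$ for all $i<\rho$.

**Lemma 4.3.** *For every $\epsilon\in(0,1)$ there is $M$ such that the following holds for all large $n$. Let $k_1,\dots,k_\rho$ be separated, let $\delta>0$, and put $x=\delta\sqrt{\log(1+\rho)}$. Let $\mathcal E$ be the event that $(S_k)_{k\ge0}$ attains its supremum at some $k_i$, and that $S_{k_i}\le\delta\sqrt{k_i\log n}$ for this $i$. There is $\theta_0$ supported on $\{k_1,\dots,k_\rho\}$, with $n\theta_{0,k_i}^2\le2k_i\log n$, such that*

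$$P^n_{\theta_0}(\mathcal E)\ge\frac{1-\epsilon}{16}\min(1,x/M)-n^{-1/5}.$$

*If $x\ge9M$, it can be chosen so that $P^n_{\theta_0}(\mathcal E)\ge1-\epsilon-n^{-1/5}$.*

Any $i$ distinct powers of two in $[1,K_n]$ contain a separated family of size $\rho$ with

$$\log(1+\rho)\asymp\log(1+i).\tag{4.3}$$

Indeed, take $\rho=\lfloor(\sqrt i+1)/2\rfloor$ and keep every $4\rho$-th element, starting with the first. This uses $(2\rho-1)^2\le i$ elements.

### 4.2. Proof of Theorem 2.1

Note that $W_n\ge h(1)\sqrt{\log2}>0$.

*Upper bound.* By (4.2) it suffices to show that $P^n_{\theta_0}(\hat k\ne k^*)\lesssim W_n/\sigma$. We may assume that $W_n/\sigma$ is below a small absolute constant.

Since $h$ is increasing, $k^*\le\hat k$. Suppose that $k^*<\hat k$ and $\hat k\in I_r=[2^r,2^{r+1})$. Let $m$ be the largest power of two not exceeding $\max\{1,(\hat k-k^*)/8\}$. Then

$$2m-1\le\hat k-k^*<16m,\qquad m\le\max(1,2^{r-2}).$$

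By the definition of $k^*$ and the concavity of $h$, the walk $S_k$ satisfies

$$G^-_{2m-1}\le S_{\hat k}-S_{k^*}\le h(\hat k)-h(k^*)\le(\hat k-k^*)\frac{h(2^r)}{2^r}\le16m2^{-r/2}h_r=:t_{r,m}.$$

Let $i_r$ be the rank of $h_r$ in the decreasing rearrangement, with ties broken arbitrarily. Put $\nu_r=\lceil\sqrt{\log(1+i_r)}\rceil$. For large $n$ we have $\nu_r\le\sigma$, and

$$\frac{\nu_rt_{r,m}}{\sigma\sqrt m}\le\frac{48W_n}{\sigma}\sqrt{m2^{-r}}\le\frac1{46}.$$

So Lemma 4.2(ii) applies. A point within distance $2m-2$ of $I_r$ lies in $[2^{r-1},2^{r+2})$. Summing the geometric series in $m$ and then summing over $r$, we obtain

$$P^n_{\theta_0}(\hat k\ne k^*)\lesssim\frac{W_n}\sigma\sum_r\Big\{P^n_{\theta_0}(2^{r-1}\le\hat k<2^{r+2})+(1+i_r)^{-2}\Big\}\le\frac{4W_n}\sigma .$$

*Lower bound.* Fix an integer $r_0\ge0$ with $4\cdot2^{-r_0}\le L^2$. Define $W_n'$ like $W_n$, using only the scales $2^r\le2^{-r_0}K_n$. This omits $r_0$ of the numbers $h_r$. By concavity, each of them is at most $2^{r_0/2}$ times the last one retained. Hence $W_n'\asymp W_n$.

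By the definition of $W_n'$, there are $i\ge1$ and $A>0$ such that $A\sqrt{\log(1+i)}=W_n'$ and $h(k)\ge A\sqrt k$ at $i$ retained scales. Extract a separated family satisfying (4.3). Apply Lemma 4.3 with $\epsilon=1/2$ and $\delta=A/\sqrt{\log n}$. The resulting parameter satisfies $\|\theta_0\|_2^2\le4k_\rho(\log n)/n\le L^2$, and

$$P^n_{\theta_0}(\mathcal E)\gtrsim\min(1,W_n/\sqrt{\log n}).$$

On $\mathcal E$ we have $\hat k\ne0$ and $S_{\hat k}\le h(\hat k)$. Thus $\tilde\pi(\hat k|\mathbf x_n)\le\tilde\pi(0|\mathbf x_n)$, and $\Delta_n\ge1/2$ by (4.1). ∎

### 4.3. Proof of Theorem 2.2

We show that the hyper-posterior cannot be very concentrated, whereas the last $n/2$ coordinates of a posterior draw locate the hyper-parameter precisely.

Use the coordinate $u=2\log\tau$ for (T2) and $u=-2\alpha\log n$ for (T3). The logarithm of the hyper-prior density of $u$ is Lipschitz, uniformly in $n$. Put

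$$r_j=n\tau^2j^{-1-2\alpha},\qquad w_j=\frac{r_j}{1+r_j},\qquad D=\sum_{j\le n}w_j,\qquad c_j=\frac{d\log r_j}{du}.$$

The $c_j$ are constants in $[0,1]$, and $c_j\ge1/2$ on $J=\{j:n/2<j\le n\}$. Given $u$ and the data, the variables $\sqrt n\theta_j$ are independent $\mathcal N(w_jY_j,w_j)$.

Let $t$ be the value of $u$ corresponding to $\lambda$, and write $s=s_n(\lambda)$, so that $ns^2=1+D(t)$. We may assume that $s$ is below a small constant. Since $w_j$ decreases in $j$, we have $w_j(t)\le2s^2$ on $J$. For (T3), $r_n(t)=\tau^2e^t$, so $t$ is at distance at least $2$ from the endpoint $u=0$.

*The hyper-posterior.* Up to a constant, the log marginal likelihood is $\ell=\frac12\sum_{j\le n}\{w_jY_j^2-\log(1+r_j)\}$. Thus $2\ell'=A-N$, where

$$A=\sum_{j\le n}c_jw_j(1-w_j)Y_j^2,\qquad N=\sum_{j\le n}c_jw_j\le D .$$

We have $|A'|\le A$, $|N'|\le N$ and $|D'|\le D$. For $|u-t|\le1$ and $|v|\le1/2$ it follows that

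$$|\ell''(u+v)|\le A(u)+N(u)\le2|\ell'(u)|+2D(u).$$

If also $v\ell'(u)\ge0$, Taylor's formula gives $\ell(u+v)\ge\ell(u)-v^2D(u)$. So the hyper-posterior density $p$ is at least $cp(u)$ on an interval of length $\frac12(1+D(u))^{-1/2}$. As $p$ integrates to one,

$$p(u)\lesssim\sqrt{1+D(u)}\lesssim s\sqrt n,\qquad|u-t|\le1.\tag{4.4}$$

*A separating set.* Put $d=|J|$, $y=\sqrt{2\log(1/s)}\le\sqrt{\log n}$, and

$$R^2=\sum_{j\in J}\frac{(\sqrt n\theta_j-w_j(t)Y_j)^2}{w_j(t)},\qquad B=\{\theta:|R-\sqrt d|\le y+1\}.$$

Given $u=t$, $R$ has the $\chi_d$ distribution. Gaussian concentration gives $\Pi(B^c|\mathbf x_n;\lambda)\le2s$.

For other $u$ put $v=\min(1,|u-t|)$ and $q_j=w_j(u)/w_j(t)$. For $j\in J$, the derivative $(\log w_j)'=c_j(1-w_j)$ is positive, and lies in $[1/4,1]$ on $(-\infty,t+1]$.

If $u>t$, then $q_j\ge1+v/4$, so $R$ is stochastically larger than $\sqrt{1+v/4}\,\chi_d$. If $u<t$, then $v/8\le1-q_j\le v$. In this case $R$ is a $1$-Lipschitz function of a standard normal vector, with second moment

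$$\sum_{j\in J}\{q_j+(1-q_j)^2w_j(t)Y_j^2\}\le d(1-v/8)+2v^2s^2nL\le d(1-v/16).$$

In both cases Gaussian concentration shows that $B$ has conditional posterior probability at most $2s$ once $v\ge C_1y/\sqrt n$, for a large constant $C_1$. By (4.4), the remaining values of $u$ have hyper-posterior mass $O(sy)$. Hence $\Pi(B|\mathbf x_n)\lesssim sy$, which proves (2.1).

*The consequence.* Suppose that a Gaussian measure gives mass at least $0.9$ to a ball of radius $\varepsilon_n$. By Anderson's inequality, the squared distance $V$ to its mean satisfies $P(V\le\varepsilon_n^2)\ge0.9$. Since $EV^2\le3(EV)^2$, the Paley–Zygmund inequality gives $P(V>EV/4)\ge3/16$. Therefore $EV\le4\varepsilon_n^2$. So with probability tending to one, $s_n(\tilde\lambda_n)^2\le5\varepsilon_n^2$ and $\sum_{j\le n}X_j^2\le\|\theta_0\|_2^2+2$, and (2.1) applies. ∎

### 4.4. Proof of Proposition 3.1

In part 1, $\max_rh_r=o(\sqrt{\log n/\log\log n})$ and there are $O(\log n)$ scales. Thus $W_n=o(\sqrt{\log n})$, and Theorem 2.1 applies.

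For parts 2 and 3, fix a finitely supported $\theta^*$. Let $k_0$ be its last nonzero index, with $k_0=0$ if $\theta^*=0$. Put $b=1/(8\beta+4)$. By (4.3), the powers of two in $[n^b,n^{2b}]$ contain a separated family with $\log(1+\rho)\asymp\log\log n$. Take

$$\delta=\min_{1\le i\le\rho}\frac{h(k_0+k_i)}{2\sqrt{k_i\log n}},\qquad\text{so that}\qquad\delta\sqrt{\log(1+\rho)}\gtrsim\inf_{k\ge n^b}\frac{h(k)}{\psi(k)} .$$

The constant here does not depend on $\theta^*$. Apply Lemma 4.3 to the shifted sequence $(Y_{k_0+j})_{j\ge1}$, and add the resulting coordinates to $\theta^*$. The parameter $\theta^{(n)}$ so obtained satisfies

$$\sum_jj^{2\beta}(\theta^{(n)}_j-\theta^*_j)^2\lesssim n^{2b(2\beta+1)-1}\log n\to0 .$$

With probability tending to one, $S_{k_0}>S_k$ for all $k<k_0$. Indeed, $\xi(Y_{k_0})$ is of order $n$, while $\xi\ge-\log n$. On the intersection of this event with the shifted event $\mathcal E$, we have $\hat k=k_0+k_i$ for some $i\ge1$, and

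$$\tilde\pi(\hat k|\mathbf x_n)\le\exp\{S_{\hat k}-S_{k_0}-h(\hat k)+h(k_0)\}\le\exp\{h(k_0)-h(\hat k)/2\}\to0 .$$

Therefore $\liminf_nE^n_{\theta^{(n)}}\Delta_n\ge c_0$, with $c_0>0$ independent of $\theta^*$. If $h/\psi\to\infty$, the last assertion of Lemma 4.3, with $\epsilon$ tending to zero slowly, gives $c_0=1$.

The choice $\theta^*=0$ proves the statement about $\mathcal S_\beta(L)$. Next, $\theta\mapsto E^n_\theta\Delta_n$ is continuous on $\mathcal S_\beta$, and finitely supported sequences are dense. So the sets

$$\bigcup_{n\ge N}\{\theta\in\mathcal S_\beta:E^n_\theta\Delta_n>c_0-1/N\},\qquad N\ge2,$$

are open and dense. Baire's theorem completes the proof. ∎

### 4.5. Proof of Proposition 3.2

We first locate $\hat k$ and $k^*$, using the continued version of $\xi$ with $L=1$. Write $h(j)-h(j-1)=\eta(j)+O(1/j)$, where $\eta(x)=a\gamma x^{\gamma-1}$, or $\eta(x)=\log(x/a)$ in the Poisson case. The choice $h=\eta=0$ is included and corresponds to $\hat k$. Put

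$$\kappa=(n/\log n)^{1/(2\beta+1)},\qquad w=\kappa^{2/3},\qquad v_j=\mu_j^2+\log n .$$

By Lemma 4.1, the increment $U_j=\xi(Y_j)-h(j)+h(j-1)$ has mean

$$EU_j=F_\eta(j)+O\Big(\frac1j+\frac{1+\mu_j}{\sqrt n}\Big),\qquad F_\eta(x)=\frac{\log n}2\Big\{\Big(\frac\kappa x\Big)^{2\beta+1}-1\Big\}+c_g-\eta(x),$$

where $c_g=\frac12+\log\{\sqrt{2\pi}g(0)\}$. Thus $EU_j\ge cv_j$ for $j\le\kappa/4$, and $EU_j\le-cv_j$ for $j\ge2\kappa$. On $[\kappa/4,2\kappa]$ the error term is $O(\kappa^{-1/2})$, we have $-F_\eta'\asymp(\log n)/\kappa$, and $F_\eta$ has a unique zero $\kappa_\eta$. Consequently

$$\operatorname{sign}(\kappa_\eta-j)\,EU_j\ge c\kappa^{-1/3}v_j\qquad\text{whenever }|j-\kappa_\eta|\ge w .$$

The Maurey–Pisier inequality [7] states that $Ee^{f(Z)-Ef(Z)}\le Ee^{\pi^2f'(Z)^2/8}$ for standard normal $Z$ and $f\in C^1$ with $f(Z)$ integrable. Since $|\xi'(y)|\le2|y|+1$, it gives $Ee^{s(U_j-EU_j)}\le e^{Cs^2v_j}$ for $|s|\le c$. Take $s$ to be a small multiple of $\kappa^{-1/3}$. Then

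$$Ee^{sU_j}\le n^{-c/w}\quad(j\ge\kappa_\eta+w),\qquad Ee^{-sU_j}\le n^{-c/w}\quad(j\le\kappa_\eta-w).$$

Let $l=\lceil\kappa_\eta+w\rceil$. If the maximizer exceeds $\kappa_\eta+3w$, the supermartingale $\exp(s\sum_{l<j\le k}U_j)$ is at least one at some time $k\ge l+w$. By the maximal inequality this has probability at most $n^{-c}$. The reversed walk gives the same bound on the left. Hence, with probability $1-O(n^{-c})$,

$$|\hat k-\kappa_0|\le3w,\qquad|k^*-\kappa_\eta|\le3w .\tag{4.5}$$

Since $F_0(\kappa_\eta)=\eta(\kappa_\eta)$, we also have $\kappa_0-\kappa_\eta\asymp\kappa\eta(\kappa)/\log n$.

In part 2 this difference is of larger order than $w$. So $\hat k\ne k^*$ on the event (4.5), and (4.2) gives the result.

In part 1 the difference is $o(w)$. On the event (4.5) we then have $0\le\hat k-k^*\le7w$ and

$$S_{\hat k}-S_{k^*}\le h(\hat k)-h(k^*)\le C\kappa^{-1/3}(\hat k-k^*).$$

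Apply Lemma 4.2(i) to the walk $S_k$ and sum over the powers of two $m\le7w$:

$$P^n_{\theta_0}(\hat k\ne k^*)\lesssim n^{-c}+\sum_mP^n_{\theta_0}(G_m\le2C\kappa^{-1/3}m)\lesssim n^{-c}+\frac{\kappa^{-1/3}\sqrt w}\sigma\lesssim\frac1{\sqrt{\log n}} .$$

Again (4.2) concludes the proof. ∎

## Appendix A. Proof of the Lemmas about the marginal likelihood

### A.1. Proof of Lemma 4.1

The substitution $\theta=(y+z)/\sqrt n$ gives

$$\xi(y)=\tfrac12y^2-\tfrac12\log n+\log\int e^{-z^2/2}g\Big(\frac{y+z}{\sqrt n}\Big)dz .$$

Moreover, $\xi'(y)-y$ and $\xi''(y)$ are the mean and the variance of the density in $z$ proportional to the integrand. The assumptions on $g$ imply $|g(x+v)/g(x)-1|\le C|v|$ for $|x|\le L+1$ and all real $v$. The three expansions follow.

The global upper bound holds because $g$ is bounded. The global lower bound holds because $\xi$ is convex and $\xi'$ vanishes at a point that is $O(n^{-1/2})$. ∎

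### A.2. Proof of Lemma 4.2

The means are arbitrary, so after a translation each $f_j$ has its minimum at zero. Then

$$y^2/4\le f_j(y)-f_j(0)\le y^2,\qquad yf_j'(y)\ge y^2/2 .$$

The values $S_k$ are almost surely distinct. Put $T_m=\sigma\sqrt m/23$.

**Step 1: an interpolation inequality.** Consider any $d=2m-1$ consecutive increments, relabelled $1,\dots,d$, and let $H=\max_{m\le i\le d}\sum_{j\le i}f_j(Y_j)$. We claim that for $x\ge0$, $1\le\nu\le\sigma$ and $\zeta\in[0,1]$,

$$P(H\ge x-\zeta\nu T_m)\le P(H\ge x)^{1-\zeta}\big\{e^{\nu^2}P(H\ge x-\nu T_m)\big\}^\zeta.\tag{A.1}$$

Write $(Y_1,\dots,Y_d)=Ru$ with $R\ge0$ and $\|u\|_2=1$. By Hölder's inequality it suffices to prove (A.1) conditionally on $u$. For almost every $u$ we have $H=F(R)$, where

$$F(r)=\max_{m\le i\le d}\sum_{j\le i}f_j(ru_j)$$

is convex, strictly increasing and unbounded, with $F(0)\le-m\sigma^2$. In particular $H$ has no atoms.

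Suppose that $F(r)\ge-\nu T_m$, so that $F(r)\ge-m\sigma^2/2$. Let $i$ attain the maximum, and put $A=r^2\sum_{j\le i}u_j^2$. From $F(r)\le A-m\sigma^2$ we get $A\ge m\sigma^2/2\ge d$. The maximality of $i$ gives

$$0\ge\sum_{j>i}f_j(ru_j)\ge(r^2-A)/4-8m\sigma^2,$$

whence $r^2\le65A$. It follows that $r\ge\sqrt d$, and that the right derivative of $F$ at $r$ is at least

$$\sum_{j\le i}u_jf_j'(ru_j)\ge\frac A{2r}\ge\frac{\sqrt A}{2\sqrt{65}}\ge T_m .$$

Let $r_\zeta=F^{-1}(x-\zeta\nu T_m)$. We have shown that $\sqrt d\le r_1\le r_0\le r_1+\nu$. By the concavity of $F^{-1}$, $r_\zeta\ge(1-\zeta)r_0+\zeta r_1$.

The conditional density of $R$ has the form $q(r)\propto r^{d-1}e^{-r^2/2+br}$, so $(\log q)''\ge-2$ on $[\sqrt d,\infty)$. On this half-line $r\mapsto e^{r^2}q(r+v)$ is log-convex for each $v\ge0$. Integrating over $v$ shows that $e^{r^2}Q(r)$ is log-convex, where $Q(r)=P(R\ge r|u)$. Therefore

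$$Q(r_\zeta)\le Q\big((1-\zeta)r_0+\zeta r_1\big)\le Q(r_0)^{1-\zeta}Q(r_1)^\zeta e^{\zeta(1-\zeta)(r_0-r_1)^2},$$

which proves (A.1).

**Step 2: records.** Call $k$ a *record* if $S_k>S_j$ for all $k<j\le K$. The largest record is $K$ and the smallest is $\hat k$.

Fix $m$ and mark the point $K$. Having marked $l$, mark the largest record not exceeding $l-m$, if there is one. The *blocks* $(l-m,l]$, with $l$ marked, are disjoint and contain all the records. Whether $l$ is marked depends only on $Y_{l+1},\dots,Y_K$.

For $l\ge2m-1$ put

$$D_l=\max_{l-m<j\le l}S_j-\max_{k\le l-2m+1}S_k,$$

and put $D_l=+\infty$ for smaller $l$. For a set of indices $J$ and real $t$, define

$$N_m^J(t)=\sum_{l\in J}P(l\text{ is marked},\ D_l\ge-t).$$

We omit $J$ when it contains all indices.

For $l\ge2m-1$ we can write $D_l=H-x$. Here $H$ is the variable of Step 1 for the increments with indices in $(l-2m+1,l]$, and $x\ge0$ depends only on earlier increments. Condition on the increments outside this window and apply (A.1). Then apply Hölder's inequality to the expectation and the sum over $l$. For $s\ge0$ this gives

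$$N_m^J(\zeta\nu T_m-s)\le N_m^J(-s)^{1-\zeta}\big\{e^{\nu^2}N_m(\nu T_m)\big\}^\zeta.\tag{A.2}$$

The terms with $D_l=+\infty$ satisfy the conditional inequality trivially.

Call a marked point $l$ *exceptional* if $l\le\hat k+2m-2$. There are at most two of these. If $l$ is marked and not exceptional, then

$$D_l=\max_{l-m<j\le l}S_j-S_{\hat k}<0,\tag{A.3}$$

and the maximum is attained at a record. Consequently

$$N_m^J(0)\le2P\big(J\cap[\hat k,\hat k+2m-2]\ne\emptyset\big)\le2.\tag{A.4}$$

**Step 3: induction over the scales.** Let $t\ge0$ and let $q\ge1$ be an integer. By (A.3), each non-exceptional block counted in $N_m(t)$ contains a record of height at least $S_{\hat k}-t$. This record lies in a block of the marking at scale $qm$, and that block is counted in $N_{qm}(t)$. A block of length $qm$ meets at most $q+1$ disjoint blocks of length $m$. Hence

$$N_m(t)\le2+(q+1)N_{qm}(t).\tag{A.5}$$

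Put $a_m=N_m(T_m)$. Since $T_{4m}=2T_m$, inequality (A.2) with $\zeta=1/2$, $\nu=1$, $s=0$, together with (A.4), gives $N_{4m}(T_m)\le\sqrt{2ea_{4m}}$. So

$$a_m\le2+5\sqrt{2ea_{4m}} .$$

For $m>K$ only one point is marked, and $a_m\le1$. As $2+5\sqrt{288e}<144$, downward induction shows that $a_m\le144$ for every $m$. For an integer $\nu\ge1$, (A.5) with $q=\nu^2$ now yields

$$e^{\nu^2}N_m(\nu T_m)\le290\nu^2e^{\nu^2}\le e^{7\nu^2}.\tag{A.6}$$

**Step 4: conclusion.** Suppose that $2\nu t\le T_m$. Put $\zeta=2t/(\nu T_m)\le\nu^{-2}$ and $p=N_m^J(-t)\le N_m^J(0)$. The expected number of marked $l\in J$ with $|D_l|\le t$ is $N_m^J(t)-p$. We use (A.2) with $s=t$, then (A.6), then the convexity of $\zeta\mapsto y^\zeta$:

$$N_m^J(t)-p\le p\big\{(e^{7\nu^2}/p)^\zeta-1\big\}\le\zeta\nu^2e^7p^{1-1/\nu^2}\le\frac{2e^9\nu t}{T_m}\big\{N_m^J(0)+e^{-2\nu^2}\big\}.\tag{A.7}$$

For the last inequality, distinguish whether or not $p\ge e^{-2\nu^2}$. When $p=0$ the middle expressions are understood as limits.

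Now suppose that $k'$ is a record, that $k\le k'-2m+1$, and that $S_k$ and $S_{k'}$ are both at least $S_{\hat k}-t$. Let $l$ be the marked point whose block contains $k'$. Both maxima in the definition of $D_l$ lie in $[S_{\hat k}-t,S_{\hat k}]$, so $|D_l|\le t$.

On the event in (ii) this applies with $k'=\hat k$, and $l\in J=I+\{0,\dots,m-1\}$. Inequalities (A.7) and (A.4) prove (ii).

If $G_{2m-1}\le t$, there are two indices at distance at least $2m-1$ whose heights are at least $S_{\hat k}-t$. Replace the larger one, $k'$, by the maximizer of the walk over $[k',K]$, which is a record. Then (A.7) with $\nu=1$ gives $P(G_{2m-1}\le t)\le Ct/T_m$. This bound is trivial when $2t>T_m$. Since $G_{2m}\ge G_{2m-1}$, part (i) follows. ∎

### A.3. Proof of Lemma 4.3

Put $k_0=0$, $\sigma_i=\sqrt{k_i\log n}$ and $\omega=1/\sqrt{\log(1+\rho)}$. Separation implies $\rho\lesssim\sqrt{\log n}$. All $O$ and $O_P$ terms below are uniform over separated families.

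Let $z$ be the median of $\max_{1\le i\le\rho}Z_{k_i}$, and put $Z^*=\max_{1\le i\le\rho}|Z_{k_i}|$. The classical Gumbel limit for normal maxima implies, uniformly in $\rho\ge1$,

$$\max_iZ_{k_i}-z=O_P(\omega),\qquad Z^*=O_P(1/\omega),\qquad0\le z\lesssim1/\omega .$$

By Lemma 4.1, $e_n=E\xi(Z_1)=-\frac12\log n+O(1)$ and $\operatorname{Var}\xi(Z_1)=O(1)$. The same lemma and the intermediate value theorem provide $y_i\in[0,2\sqrt n]$ with

$$\xi(y_i)=-(k_i-k_{i-1}-1)e_n-z(\sigma_i-\sigma_{i-1}),$$

and they show that

$$y_i^2/\sigma_i^2=1-k_{i-1}/k_i+O\big((1+z)/\sqrt{\log n}\big).$$

In particular $y_i/\sigma_i\in[0.9,1.1]$ for large $n$.

For real $b$, let $\theta^b$ have coordinates $(y_i+b)/\sqrt n$ at the indices $k_i$, and zero elsewhere. For bounded $b$ it satisfies the required size constraint. With the noise held fixed, define

$$V(b)=\max_{1\le i\le\rho}S_{k_i}/\sigma_i,\qquad\text{computed under }\theta_0=\theta^b .$$

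We first show that $V(0)=O_P(\omega)$. Let $U_i$ be $\sigma_i^{-1}$ times the sum of $\xi(Z_j)-e_n$ over the indices $j\le k_i$ outside $\{k_1,\dots,k_\rho\}$. Then $EU_i^2\lesssim1/\log n$, so $\max_i|U_i|=O_P((\log n)^{-1/4})$. At $b=0$, the choice of the $y_i$ gives, with probability tending to one,

$$\begin{aligned}\frac{S_{k_i}}{\sigma_i}&=-z+U_i+\frac1{\sigma_i}\sum_{l\le i}\{\xi(y_l+Z_{k_l})-\xi(y_l)\}\\&=Z_{k_i}-z+U_i+O\Big(4^{-\rho}Z^*+\frac{(1+z+Z^*)^2}{\sqrt{\log n}}\Big).\end{aligned}$$

Here we used $\xi(y+v)-\xi(y)=yv+O(1+v^2)$, $\sigma_l/\sigma_i\le4^{-\rho(i-l)}$ and $i/\sigma_i\lesssim1/\sqrt{\log n}$. The terms after $Z_{k_i}-z$ are $O_P(\omega)$, uniformly in $i$. Hence $V(0)=O_P(\omega)$.

Choose $M$ so that the event $\Omega=\{|V(0)|\le M\omega,\ Z^*\le M/\omega\}$ has probability at least $1-\epsilon$ for large $n$. On $\Omega$, for $|b|\le4M\omega$ and large $n$,

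$$\frac{\partial}{\partial b}\frac{S_{k_i}}{\sigma_i}=\frac1{\sigma_i}\sum_{l\le i}\xi'(y_l+b+Z_{k_l})\in[1/2,2].$$

So on $\Omega$ the function $V$ is increasing and $2$-Lipschitz on this interval, with

$$V(-4M\omega)<0,\qquad M\omega\le V(4M\omega)\le9M\omega .$$

The set of $b$ in the interval with $0<V(b)\le\delta$ therefore has length at least $\min(\delta,M\omega)/2$. By Fubini's theorem, some deterministic $b$ in the interval satisfies

$$P(0<V(b)\le\delta)\ge\frac{1-\epsilon}{16}\min(1,x/M).$$

If $x=\delta/\omega\ge9M$, the choice $b=4M\omega$ makes this probability at least $1-\epsilon$.

It remains to exclude the other indices. Lemma 4.1 gives $Ee^{\xi(Z_1)/2}\le Cn^{-1/4}$. Put $k_{\rho+1}=\infty$. By Markov's inequality, the probability that $S_k\ge S_{k_i}$ for some $0\le i\le\rho$ and some $k_i<k<k_{i+1}$ is at most

$$(\rho+1)\sum_{m\ge1}(Cn^{-1/4})^m\le n^{-1/5}.$$

Outside this event, $0<V(b)\le\delta$ implies $\mathcal E$. ∎
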